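# When a Sample of Growing Clusters Is an I.I.D. Sample from a Random Population

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymptotic theory under cluster sampling is usually rebuilt for each nonparametric procedure. This paper gives one reduction to independent sampling for all procedures that ignore cluster labels. Suppose that observations share one marginal law, within-cluster pairs share one joint law, and the conditional density of an observation given the rest of its cluster is within constant factors of the marginal density. Dependence is otherwise unrestricted, and sizes may be unequal. If the largest cluster size $\bar n$ diverges and $\bar n^3\log n/n\to0$, the unlabeled sample is within vanishing total variation distance of an i.i.d. sample from a randomly perturbed population. This can fail when $\bar n\asymp n^{1/3}$. For conditionally i.i.d. clusters, a $\chi^2$ condition and a spectral gap replace the density bounds, and the sharp size condition is $\bar n^2/n\to0$. The main tool is a finite-sample bound showing that only pair laws matter. Under smoothness conditions, we transfer locally uniform i.i.d. limit laws and honest confidence bands to cluster samples, and we justify leave-one-out cross-validation for the Nadaraya-Watson estimator.

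## 1. Introduction

Researchers routinely apply nonparametric methods designed for independent data to samples of villages, schools, or firms. They need to know which of the i.i.d. guarantees survive and what must be corrected.

Shimizu (2024) answers this question for Nadaraya-Watson and local linear estimators when cluster sizes are unequal and growing. The i.i.d. bias and rate are unchanged, and the variance gains one term that depends only on pairs of observations. His normality theorems require, among other conditions, $\bar n^4/n\to0$, where $\bar n$ is the largest cluster size. He leaves other estimators and uniform confidence bands open. He also finds in simulations that ordinary leave-one-out cross-validation works well, which his theory does not explain.

We show that this pattern reflects a property of the sample itself. Remove the cluster labels and list the $n$ observations in random order. Under the conditions below, the resulting data can be coupled with an i.i.d. sample from a random population $P_n^*$ so that *the two samples coincide with probability tending to one*. The population $P_n^*$ is close to the true one, and its fluctuation is the source of the additional variance.

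The main result, Theorem 3, needs no model for the dependence. It assumes a common marginal law, a common pair law, and two-sided bounds on the conditional density of one member given the others. It holds when $\bar n\to\infty$ and $\bar n^3\log n/n\to0$. Theorem 2 treats conditionally i.i.d. clusters under a $\chi^2$ condition and a spectral gap, which allow Gaussian random effects, and needs only $\bar n^2/n\to0$. Theorem 4 shows that the exponents $1/3$ and $1/2$ cannot be improved.

The difficulty with general dependence is that a large cluster may contain only about one observation's worth of independent noise. We prove that on the order of $\bar n^2\log n$ independent observations suffice to make the whole sample respond to small perturbations as smoothly as $n$ independent ones. This leads to Theorem 1, a dimension-free bound on the total variation distance between two cluster samples with the same pair laws.

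Our assumptions concern the joint law of outcomes and regressors, and they exclude cluster-level regressors. The results therefore do not contain those of Shimizu (2024), who restricts only conditional moments of the errors. In return, they cover every label-free procedure.

### Related literature

Lin and Carroll (2000) and Bhattacharya (2005) study kernel estimators with bounded clusters. Zhang and Wang (2016), Shimizu (2024), and Noack, Olma, and Rothe (2026) allow growing clusters, and Hansen and Lee (2019) treat sample means and parametric estimators. Each of these papers analyzes particular statistics.

The closest probabilistic work compares a shuffled sample of independent, non-identically distributed observations with an i.i.d. sample from their average law. Chung and Romano (2013) use such a comparison for permutation tests. Han and Niles-Weed (2024) and Liang and Han (2025) bound the $\chi^2$ divergence by a constant, which gives contiguity but not vanishing distance. Our proof of Theorem 2 uses the permanent inequality of Han and Niles-Weed. The determinant in Lemma 3 appears in McCullagh (2014) and in the lower bound of Liang and Han.

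For dependent observations, Bai and Hsing (2005) and Jiao, Wu, and Xu (2025) determine when hidden *pairs* can be detected. Cong, Xia, and Zhang (2019) approximate superpositions of i.i.d. point processes in a total variation distance restricted to a partition. The finite de Finetti theorems of Diaconis and Freedman (1980) approximate a vanishing fraction of an exchangeable sample. We approximate the entire sample and let the clusters grow.

The proof of Theorem 1 uses Lindeberg's replacement method and the decomposition of Hoeffding (1948). Extracting independent noise from a density lower bound is also an established device; see Bally and Caramellino (2016) and the "privacy blanket" of Balle et al. (2019). The new step is Lemma 2, which amplifies that noise.

Section 2 sets up the model. Section 3 shows that only pairs matter, and Section 4 gives the i.i.d. representation. Section 5 applies it to regression, and Section 6 concludes. Proofs are in the appendices.

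## 2. Cluster sampling

We observe $Z_{gj}$, for $g=1,\dots,G$ and $j=1,\dots,n_g$, in a Borel subset $\mathcal Z$ of a Euclidean space. The sizes are nonrandom and ordered so that $\bar n=n_1\ge\dots\ge n_G$. Write
$$n=\sum_g n_g,\qquad w_g=\frac{n_g}{n},\qquad \kappa_n=\frac1n\sum_g n_g(n_g-1).$$
The sizes and the joint laws of the clusters may change with $n$.

**Assumption 1.** Clusters are independent, and the members of each cluster are exchangeable. Every $Z_{gj}$ has the same law $P$, which does not depend on $n$.

Exchangeability can be arranged by listing the members of each cluster in random order.

The *pooled sample* is the list of all $n$ observations in uniformly random order, and $\mathbb Q_n$ is its law. A procedure is *label-free* if it is a possibly randomized function of the pooled sample. We write $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$.

Let $\mathcal H$ be the space of mean-zero functions in $L^2(P)$. Define the operator $\Sigma_g$ on $\mathcal H$ by
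$$\langle\varphi,\Sigma_g\varphi\rangle=\operatorname{Var}\Big(\sum_j\varphi(Z_{gj})\Big).$$
Operator inequalities are in the positive semidefinite order.

**Assumption 2.** There are $M\ge1$ and a closed convex set $\mathcal C\subset L^2(P)$ of probability densities with values in $[1/M,M]$, neither depending on $n$, with the following property. For every $g$, the conditional law of $Z_{g1}$ given the other members of cluster $g$ almost surely has a $P$-density in $\mathcal C$.

**Remark 1.** One may take $\mathcal C$ to contain all densities with these bounds. A smaller set can record smoothness. For an example, let
$$Y_{gj}=m(X_{gj})+U_{gj}(X_{gj})+\varepsilon_{gj},$$
where the regressors, the functions $U_{gj}$, and the errors form three independent collections. Let the $\varepsilon_{gj}$ be i.i.d. logistic. Let the $U_{gj}$ be uniformly bounded and dependent in any way within a cluster. Given Assumption 1, Assumption 2 holds if the conditional density of $X_{gj}$ given the other regressors is within constant factors of its marginal density.

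**Remark 2.** Continuous cluster-level regressors must be excluded. They create ties, which have probability zero under independent sampling from any atomless population.

## 3. Only pairs matter

We first require the cluster variances to have a common shape, up to constants.

**Assumption 3.** There is an operator $0\le T\le I$ on $\mathcal H$ such that, for every $g$,
$$M^{-1}\Lambda_g\le\Sigma_g\le M\Lambda_g,\qquad \Lambda_g=n_gI+n_g(n_g-1)T.$$

If $\operatorname{Cov}(\varphi(Z_{g1}),\varphi(Z_{g2}))=\langle\varphi,T\varphi\rangle\ge0$ in every cluster, then $\Sigma_g=\Lambda_g$. The factor $M$ also permits some negative dependence and some variation in pair laws.

**Theorem 1 (Invariance).** *Consider two cluster samples with the same sizes, $n\ge3$, that satisfy Assumptions 1–3 with the same $P$, $M$, and $T$. Suppose that, for each $g$ with $n_g\ge2$, the law of $(Z_{g1},Z_{g2})$ is the same in both. There is a constant $C$, depending only on $M$, such that their pooled laws satisfy*
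$$\mathrm{TV}(\mathbb Q_n,\mathbb Q_n')\le \frac Cn\Big(\sum_g n_g^4\Big)^{1/2}\qquad\text{if }G\ge C\bar n^2\log n. \tag{1}$$
*For all cluster sizes, $\mathrm{TV}(\mathbb Q_n,\mathbb Q_n')\le C(\bar n^3\log n/n)^{1/2}$.*

The bound involves neither the dimension of $\mathcal Z$ nor any smoothness. When it is small, no label-free statistic can distinguish the two samples, however much their higher-order dependence differs.

## 4. Independent representation

Let $\Pi,\Pi_1,\Pi_2,\dots$ be i.i.d. random probability measures with mean $P$. Let $s$ be the smallest integer with $\sum_{g\le s}n_g^2\ge n$. Define the random population
$$P_n^*=P+\sum_{g>s}w_g(\Pi_g-P). \tag{2}$$
It is a convex combination of $P$ and the $\Pi_g$. The definition of $s$ gives
$$\frac{\kappa_n}{n}-\frac{\bar n^2}{n^2}\le\sum_{g>s}w_g^2\le\frac{\kappa_n}{n}. \tag{3}$$
Our goal is the representation
$$\mathrm{TV}\big(\mathbb Q_n,\ \mathbb E[(P_n^*)^{\otimes n}]\big)\to0. \tag{4}$$

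### 4.1. Conditionally independent clusters

**Assumption 4.** Given $\Pi_1,\dots,\Pi_G$, the observations are independent and $Z_{gj}\sim\Pi_g$. The law of $\Pi$ does not depend on $n$, and $\Pi$ has a $P$-density $1+u$ such that:

1. $\tau=\mathbb E\|u\|_{L^2(P)}^2<\infty$.
2. The operator $T=\mathbb E[u\otimes u]$ has norm less than one.

Given the first condition, the second says that no nonconstant function in $L^2(P)$ is a cluster-level variable. Both hold in the Gaussian simulation designs of Shimizu (2024). There the eigenvalues of $T$ are $\rho_X^a\rho_e^b$ for nonnegative integers $(a,b)\ne(0,0)$, where $\rho_X,\rho_e<1$ are the within-cluster correlations.

**Theorem 2 (Representation under conditional independence).** *Suppose that Assumption 4 holds and $\bar n^2/n\to0$. Then (4) holds.*

**Remark 3.** The omission of the $s$ largest clusters from (2) balances two effects. Given all the $\Pi_g$, the sample is stratified, so normalized sample means have covariance approximately $I-T$ instead of $I$. Averaging over $\Pi_1,\dots,\Pi_s$ restores the missing $T$.

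### 4.2. General dependence

**Assumption 5.** The law of $(Z_{g1},Z_{g2})$ is the same for all $n$ and all clusters with $n_g\ge2$. Also, $\bar n\to\infty$.

The first part extends the common pair density assumption of Shimizu (2024) from regressors to whole observations. Laws of three or more members may differ across clusters.

**Theorem 3 (Representation under general dependence).** *Suppose that Assumptions 1, 2, and 5 hold and $\bar n^3\log n/n\to0$. There is a random law $\Pi$, with density in $\mathcal C$, such that $\mathbb E[\Pi\otimes\Pi]$ is the common pair law. For any such $\Pi$, the density of $P_n^*$ lies in $\mathcal C$ and (4) holds.*

Here $\Pi$ is an auxiliary object. The clusters need not be conditionally i.i.d. given any variable.

### 4.3. Sharpness

**Theorem 4 (Necessity of the size conditions).** *Let $\mathcal Z=\{0,1\}$ and fix any positive integer $A$. There are sequences of cluster samples, with equal sizes $\bar n\to\infty$, of each of the following kinds:*

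1. *Assumptions 1, 2, and 5 hold, and $n=A\bar n^3$.*
2. *Assumption 4 holds, and $n=A\bar n^2$.*

*In both cases, the total variation distance from $\mathbb Q_n$ to the set of all mixtures of i.i.d. laws has positive lower limit.*

Thus the size condition in Theorem 2 is sharp, and the one in Theorem 3 is sharp up to the logarithm.

## 5. Nonparametric regression

Let $Z=(Y,X)\in\mathbb R\times\mathbb R^d$. For a law $R$, write $f_R$ for the density of $X$ and $m_R$ for the regression function. Put $f=f_P$, $m=m_P$, and $e=Y-m(X)$. Let $f_2$ be the density of $(X_{g1},X_{g2})$, and let
$$\sigma(x,x')=\mathbb E[e_{g1}e_{g2}\mid X_{g1}=x,X_{g2}=x'].$$

Fix a closed ball $\mathcal N\subset\mathbb R^d$. The functions $\mu_k(x;R)=f_R(x)\mathbb E_R[Y^k\mid X=x]$ are linear in $R$. Let $\|R\|_*$ be the total variation norm of $R$ plus $\max_{0\le k\le4}\|\mu_k(\cdot;R)\|_{C^2(\mathcal N)}$.

**Assumption 6.** The hypotheses of Theorem 2 or Theorem 3 hold, $\mathbb E\|\Pi\|_*^2<\infty$, and $f>0$ on $\mathcal N$.

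Under Theorem 3, the moment condition holds if $\|\cdot\|_*$ is bounded on $\mathcal C$. Below, $\mathcal P$ is any class of laws that contains $P_n^*$ with probability tending to one. Under Theorem 3, the laws with densities in $\mathcal C$ form such a class.

### 5.1. Limit distributions

**Corollary 1 (Cluster correction for any estimator).** *Suppose that Assumption 6 holds, $x\in\mathcal N$, $r_n=O(\sqrt n)$, and $r_n^2\kappa_n/n\to\lambda<\infty$. Let $\hat m(x)$ be label-free. Suppose that $r_n(\hat m(x)-m_{R_n}(x))\Rightarrow\mathcal L$ under i.i.d. sampling from $R_n$, whenever $R_n\in\mathcal P$ and $\|R_n-P\|_*\to0$. Then, under cluster sampling,*
$$r_n(\hat m(x)-m(x))\Rightarrow\mathcal L*\mathrm N\Big(0,\ \lambda\frac{f_2(x,x)\sigma(x,x)}{f(x)^2}\Big).$$

Here $*$ denotes convolution. For $r_n=\sqrt{nh^d}$ with $h\to0$, the added variance is the term found by Shimizu (2024) when there are no cluster-level regressors. The estimator need not be linear, its tuning may be data-driven, and $\mathcal L$ need not be normal.

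### 5.2. Confidence bands

**Corollary 2 (Uniform bands).** *Suppose that Assumption 6 holds. Let $\hat m\pm\hat c$ be a label-free band that, under i.i.d. sampling, covers $m_R$ on $\mathcal N$ with asymptotic probability at least $1-\alpha$, uniformly over $R\in\mathcal P$. For any $t_n\to\infty$, the band*
$$\hat m\pm\big(\hat c+t_n\sqrt{\kappa_n/n}\big)$$
*covers $m$ on $\mathcal N$ with asymptotic probability at least $1-\alpha$ under cluster sampling. Any deterministic bound on $\hat c$ that holds with probability tending to one, uniformly over $\mathcal P$, remains valid.*

**Remark 4.** Suppose that $\hat c\asymp\sqrt{\log n/(nh^d)}$ and $\kappa_nh^d=O(1)$, the latter being implied by Shimizu's bandwidth condition. Taking $t_n=(\log n)^{1/4}$ multiplies the width by $1+o(1)$. Uniform bands then need no first-order cluster correction, even when pointwise intervals do.

### 5.3. Bandwidth selection

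Let $K$ be the product of $d$ copies of a bounded, symmetric, compactly supported density $k$. Let $\omega\ge0$ be a bounded weight with compact support in the interior of $\mathcal N$. Write $\hat m_{-i}(\cdot,h)$ for the Nadaraya-Watson estimator that omits observation $i$ but keeps the rest of its cluster. Define
$$\mathrm{CV}(h)=\frac1n\sum_i\{Y_i-\hat m_{-i}(X_i,h)\}^2\omega(X_i),$$
$$\mathrm{AIMSE}(h)=h^4\int\beta^2f\omega+\frac{\int K^2}{nh^d}\int\sigma^2\omega.$$
Here $\sigma^2(x)=\operatorname{Var}(Y\mid X=x)$ and $\beta=(\int u^2k)\sum_q(\frac12\partial_{qq}m+\partial_qf\,\partial_qm/f)$. Assume that both terms of the AIMSE are positive, and let $h_0\asymp n^{-1/(d+4)}$ minimize it.

**Corollary 3 (Leave-one-out cross-validation).** *Suppose that Assumption 6 holds, and fix $A>1$. Let $H_n\subset[h_0/A,Ah_0]$ be deterministic grids with $|H_n|=o(n^{d/(d+4)})$ and $\min_{h\in H_n}|h/h_0-1|\to0$. Any minimizer $\hat h$ of $\mathrm{CV}$ over $H_n$ satisfies $\hat h/h_0\to_p1$.*

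## 6. Conclusion

Under our assumptions, the only asymptotic effect of cluster dependence on a label-free procedure is a random perturbation of the population. The largest permissible growth exponent for cluster sizes is $1/3$ under general dependence and $1/2$ under conditional independence. We do not know whether the logarithm in Theorem 3 can be removed. Procedures that use the labels, and models with cluster-level regressors, would need a different comparison model.

## Appendix A. Proofs for main results

We begin with notation and five lemmas, which are proved in Appendix B.

A *configuration* is a finite multiset in $\mathcal Z$, and $+$ denotes union. Let $\Xi_g$ be the configuration of cluster $g$, and let $\Theta_N$ consist of $N$ fresh independent draws from $P$. Random configurations added together are always independent.

Let $F$ be a bounded measurable map from configurations to a separable Hilbert space $H$. Define
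$$DF(\xi)(z)=F(\xi+z)-\int F(\xi+y)\,P(dy).$$
Then $DF$ takes values in $\mathcal H\otimes H$, and $\|DF\|_\infty\le\|F\|_\infty$. The iterate $D^rF(\xi)$ is a symmetric function of $r$ points. An operator on $\mathcal H$ acts on its first argument.

Hoeffding's decomposition is the pointwise identity
$$F(z_1+\dots+z_k)=\sum_{J\subset\{1,\dots,k\}}\mathbb E\big[D^{|J|}F(\Theta_{k-|J|})\big](z_J). \tag{5}$$
It follows by expanding $\prod_j\{E_j+(I-E_j)\}$, where $E_j$ integrates $z_j$ against $P$. The terms are orthogonal under $P^{\otimes k}$. Taking $k=N+r$ gives
$$\|\mathbb ED^rF(\Theta_N)\|\le\binom{N+r}{r}^{-1/2}\|F\|_\infty\le\sqrt{r!}\,N^{-r/2}\|F\|_\infty. \tag{6}$$

Put $\Lambda=\sum_g\Lambda_g$. For a set $\mathcal G$ of clusters, put $\Lambda_{\mathcal G}=\sum_{g\in\mathcal G}\Lambda_g$. Let $c_g=w_g+n_g(n_g-1)/(n\kappa_n)$, with $0/0=0$. Then
$$nI\le\Lambda\le n^2I,\qquad\Lambda_g\le\bar n^2I,\qquad\Lambda_g\le c_g\Lambda,\qquad\sum_gc_g\le2. \tag{7}$$
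For a random configuration $W$, define
$$a(W)=\sup\big\{\|\Lambda^{1/2}\,\mathbb EDF(W)\|:\ \|F\|_\infty\le1\big\},$$
where the supremum also runs over all separable $H$. By (7), $a(W)\le n$.

**Lemma 1.** *Under Assumptions 1–3, for $r\ge0$ and symmetric $\psi\in\mathcal H^{\otimes(r+1)}\otimes H$,*
$$\Big(\mathbb E\Big\|\sum_{|J|=r+1}\psi(Z_{gJ})\Big\|^2\Big)^{1/2}\le\binom{n_g}{r}M^{r/2}(2Mc_g)^{1/2}\|\Lambda^{1/2}\psi\|.$$

**Lemma 2 (Smoothing).** *Suppose that Assumptions 1–3 hold. Let $N=\lceil48^2M^3\bar n^2\rceil$ and $L=\lceil\log_2n\rceil$. If $18L\bar n^2\le n$ and $\Lambda_{\mathcal G}\ge\Lambda/6$, then*
$$a\Big(\sum_{g\in\mathcal G}\Xi_g+\Theta_{LN}\Big)\le7\sqrt M.$$

**Lemma 3.** *For each $n$, let $R_1,\dots,R_n$ be laws with average $\bar R$. Put $v_i=dR_i/d\bar R-1$ and $T_n=n^{-1}\sum_iv_i\otimes v_i$ on $L^2(\bar R)$. Suppose that $\max_i\|v_i\|^2/n\to0$. Suppose also that, after isometric embedding in a fixed Hilbert space, $T_n\to T$ in trace norm, with $\|T\|<1$. Let $L_n$ be the $\bar R^{\otimes n}$-density of a random permutation of independent draws from the $R_i$. Then*
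$$\int L_n^2\,d\bar R^{\otimes n}\to\det(I-T^2)^{-1/2}.$$

**Lemma 4.** *Suppose that Assumption 4 holds and $\bar n/n\to0$. For the list in which $\Pi_g$ occurs $n_g$ times, the convergence hypotheses of Lemma 3 hold in probability, with $T=\mathbb E[u\otimes u]$.*

**Lemma 5.** *Under Assumptions 1, 2, and 5, the pair law equals $\mathbb E[\Pi\otimes\Pi]$ for a random law $\Pi$ whose density lies in $\mathcal C$ almost surely.*

### A.1. Proof for Theorem 1

Constants depend only on $M$. Assume that $G\ge C\bar n^2\log n$ with $C$ large, and recall that $n\ge G$. Fix a real function $F$ with $|F|\le1$. We replace the clusters of the first sample by those of the second, one at a time. When replacing cluster $g$, let $W$ be the union of all other current clusters.

**Step 1: Derivative bounds.** Deal the other clusters cyclically into five groups, in decreasing order of size. The group totals of the sizes differ by at most $\bar n$. The totals of $n_{g'}(n_{g'}-1)$ differ by at most $\bar n(\bar n-1)$. Each group $\mathcal G$ therefore has at least $G/6$ clusters and satisfies
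$$\Lambda_{\mathcal G}\ge\Lambda/5-2\bar n^2I\ge\Lambda/6.$$

By Assumption 2, the conditional law of a cluster's first member is a mixture that gives weight $1/M$ to $P$. In the fifth group, generate these mixtures with independent coins. Given the coins, the members drawn from $P$ are independent of each other and of all remaining points. By Chernoff's bound, there are at least $G/(12M)\ge4LN$ of them, except with probability $e^{-G/(48M)}\le n^{-4}$.

Outside that event, assign $LN$ such points to each of the first four groups. Given the coins, we then have $W=W_1+\dots+W_4+W'$ with independent summands. Lemma 2 gives $a(W_i)\le7\sqrt M$.

The map sending $F$ to $\xi\mapsto\Lambda^{1/2}\mathbb EDF(\xi+W_i)$ multiplies the supremum norm by at most $a(W_i)$. Compose $r\le4$ of these maps, and use (7) on the exceptional event. For every configuration $\xi$, this gives
$$\|(\Lambda^{1/2})^{\otimes r}\,\mathbb ED^rF(W+\xi)\|\le(7\sqrt M)^r+n^{r-4}\le C.$$
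Since $\Lambda\ge nI$,
$$\|\Lambda^{1/2}\mathbb ED^3F(W+\xi)\|\le\frac Cn,\qquad\|\mathbb ED^4F(W+\xi)\|\le\frac C{n^2}. \tag{8}$$

**Step 2: Replacement.** Apply (5) to $\xi\mapsto\mathbb EF(W+\xi)$ at $\xi=\Xi_g$. Terms with $|J|\le2$ have the same expectation in both samples. By Lemma 1 and (8), the terms with $|J|=3$ contribute at most $Cn_g^2\sqrt{c_g}/n$ in either sample.

Group the remaining sets $J$ by their four smallest elements $i_1<\dots<i_4$. The terms in one group sum to
$$\mathbb E\Big[D^4F\Big(W+\Theta_{i_4-4}+\sum_{j>i_4}z_j\Big)\Big](z_{i_1},\dots,z_{i_4}).$$
Given the members indexed by $j>i_4$, the four displayed members have joint density at most $M^4$. By (8), the expectation of this group is at most $C/n^2$ in absolute value. There are at most $n_g^4$ groups.

Put $\delta=(\sum_gn_g^4)^{1/2}/n$. Summing over $g$ and using Cauchy–Schwarz with (7),
$$\mathrm{TV}(\mathbb Q_n,\mathbb Q_n')\le C\sum_g\Big(\frac{n_g^2\sqrt{c_g}}n+\frac{n_g^4}{n^2}\Big)\le C(\delta+\delta^2).$$
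Since $\mathrm{TV}\le1$, this proves (1).

The second bound follows from $\delta^2\le\bar n^3/n$ when $G\ge C\bar n^2\log n$. Otherwise $\bar n^3\log n/n\ge\bar n^2\log n/G>1/C$, and the bound is trivial. ∎

### A.2. Proof for Theorem 2

Write $p_g=1+u_g$ for the density of $\Pi_g$. Let $\bar p$ and $p^*$ be the densities of $\bar P=\sum_gw_g\Pi_g$ and $P^*=P_n^*$. Both converge to one in $L^2(P)$ in probability. Let $\tilde{\mathbb Q}$ be the pooled law given all the $\Pi_g$. For signed measures, $\|\cdot\|_1$ denotes total absolute mass.

Choose an orthonormal basis of $\mathcal H$ consisting of bounded functions. Let $\varphi$ be the vector of its first $k$ elements, and let $T_k$ be the corresponding compression of $T$. Define
$$U_n=\sqrt n(\bar p-p^*),\qquad a_n=\langle U_n,\varphi\rangle,\qquad U_n^\perp=U_n-a_n^\top\varphi,$$
$$x_n=\frac1{\sqrt n}\sum_i\{\varphi(z_i)-P^*\varphi\}.$$
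We have $U_n=n^{-1/2}\sum_{g\le s}n_gu_g$. Also, $n^{-1}\sum_{g\le s}n_g^2\to1$ and $\bar n/\sqrt n\to0$. Hence
$$a_n\Rightarrow\mathrm N(0,T_k),\qquad\mathbb E\|U_n^\perp\|^2\to\tau-\operatorname{tr}T_k. \tag{9}$$

**Step 1: The conditional likelihood ratio.** Let $\gamma_V$ be the $\mathrm N(0,V)$ density, and put $\ell=\gamma_{I-T_k}/\gamma_I$. This function is continuous and bounded by $\bar\ell=\det(I-T)^{-1/2}$.

Conditionally on the $\Pi_g$, the central limit theorem gives $x_n-a_n\Rightarrow\mathrm N(0,I)$ under $\bar P^{\otimes n}$. Under $\tilde{\mathbb Q}$ the limit is $\mathrm N(0,I-T_k)$, because $\sum_gw_g\operatorname{Cov}_{\Pi_g}(\varphi)\to_pI-T_k$. Both statements hold in probability.

Let $L_n=d\tilde{\mathbb Q}/d\bar P^{\otimes n}$. We have $\int\ell\gamma_{I-T_k}=\int\ell^2\gamma_I=\det(I-T_k^2)^{-1/2}$. Expanding the square and applying Lemmas 3 and 4 along almost surely convergent subsequences gives
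$$\int\{L_n-\ell(x_n-a_n)\}^2d\bar P^{\otimes n}\to_p\delta_k^2:=\det(I-T^2)^{-1/2}-\det(I-T_k^2)^{-1/2}. \tag{10}$$
Note that $\delta_k\to0$ as $k$ increases to the dimension of $\mathcal H$.

**Step 2: Changing the population.** We first show that
$$\big\|\sqrt n(\sqrt{\bar p}-\sqrt{p^*})-U_n/2\big\|\to_p0. \tag{11}$$
Put $\rho=\sum_gw_g^2\to0$ and $\nu(z)=\mathbb Ep_g(z)^2$, so that $\int\nu\,dP=1+\tau$. The first $s$ clusters are the largest, so their size-weighted mean size is at least the overall one, $n\rho$. Therefore
$$\rho\sum_{g\le s}n_g\le n^{-1}\sum_{g\le s}n_g^2=O(1).$$

Independent nonnegative variables $\xi_g$ satisfy $\Pr\{\sum(\xi_g-\mathbb E\xi_g)\le-t\}\le\exp\{-t^2/(2\sum\mathbb E\xi_g^2)\}$ (Maurer, 2003). Also, $U_n$ is independent of $p^*$, $\mathbb E|u_g(z)|\le2$, and $(\sqrt{\bar p}-\sqrt{p^*})^2\le|\bar p-p^*|$. Thus
$$\mathbb E\int_{p^*<1/2}n(\sqrt{\bar p}-\sqrt{p^*})^2dP\le C\int\rho^{-1}e^{-1/(8\rho\nu)}dP\to0,$$
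since the last integrand is dominated by $8\nu$.

The rest of the function in (11) equals $U_n\chi_n$, where
$$\chi_n=\frac{1\{p^*\ge1/2\}}{\sqrt{\bar p}+\sqrt{p^*}}-\frac12.$$
Here $|\chi_n|\le1$ and $\|\chi_n\|\to_p0$. Since $\varphi$ is bounded, $\|U_n\chi_n\|\le\|U_n^\perp\|+o_p(1)$ for every $k$. Together with (9), this proves (11).

Let $\hat P$ have density $\hat p\propto p^*\exp(a_n^\top\varphi/\sqrt n)$. Taylor expansion gives
$$\big\|\sqrt n(\sqrt{\hat p}-\sqrt{p^*})-a_n^\top\varphi/2\big\|\to_p0,$$
$$\frac{d\hat P^{\otimes n}}{d(P^*)^{\otimes n}}=\exp\{a_n^\top x_n-|a_n|^2/2+o_p(1)\},$$
where the last remainder does not depend on the observations. By (11) and the Hellinger bound for product measures,
$$\|\bar P^{\otimes n}-\hat P^{\otimes n}\|_1\le2\sqrt n\|\sqrt{\bar p}-\sqrt{\hat p}\|\le\|U_n^\perp\|+o_p(1).$$
Set
$$\psi(x,a)=\ell(x-a)e^{a^\top x-|a|^2/2}=\gamma_{I-T_k}(x-a)/\gamma_I(x).$$
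Combining the preceding displays with (10) yields
$$\|\tilde{\mathbb Q}-\psi(x_n,a_n)(P^*)^{\otimes n}\|_1\le\delta_k+\bar\ell\|U_n^\perp\|+o_p(1). \tag{12}$$

**Step 3: Averaging.** Let $\mathbb E_s$ integrate over $\Pi_1,\dots,\Pi_s$. Neither $P^*$ nor the function $x_n$ depends on these variables. Put $\psi_b=\min(\psi,b)$. Total variation is the mass of the positive part of a difference of probability measures, so
$$\begin{aligned}\mathrm{TV}(\mathbb E_s\tilde{\mathbb Q},(P^*)^{\otimes n})\le{}&\int\{1-\mathbb E_s\psi_b(x_n,a_n)\}_+\,d(P^*)^{\otimes n}\\&+\mathbb E_s\min\{b,\ \|\tilde{\mathbb Q}-\psi(x_n,a_n)(P^*)^{\otimes n}\|_1\}.\end{aligned}$$
Under $(P^*)^{\otimes n}$, we have $x_n\Rightarrow\mathrm N(0,I)$ in probability. Take expectations and use (9) and (12). With $a\sim\mathrm N(0,T_k)$, the upper limit of the distance in (4) is at most
$$\int\{1-\mathbb E\psi_b(x,a)\}_+\gamma_I(x)\,dx+\delta_k+\bar\ell(\tau-\operatorname{tr}T_k)^{1/2}.$$
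Gaussian convolution gives $\mathbb E\psi(x,a)=1$ for every $x$. Let $b\to\infty$, and then let $k$ increase. ∎

### A.3. Proof for Theorem 3

Lemma 5 supplies $\Pi$. Its density has mean one, so $1\in\mathcal C$. By convexity, the density of $P_n^*$ lies in $\mathcal C$.

Consider the conditionally i.i.d. sample generated by $\Pi$, with the same cluster sizes. It has $\tau\le M$. For $\varphi\in\mathcal H$,
$$\langle\varphi,T\varphi\rangle=\|\varphi\|^2-\mathbb E\operatorname{Var}_\Pi(\varphi)\le(1-1/M)\|\varphi\|^2.$$
Hence this sample satisfies Assumption 4, and Theorem 2 gives (4) for it.

Its conditional densities are posterior means of elements of $\mathcal C$, so it also satisfies Assumption 2. It has the same pair law as the original sample, and $\Sigma_g=\Lambda_g$ in both. By Theorem 1, the distance between the two pooled laws tends to zero. ∎

### A.4. Proof for Theorem 4

Write $k=\bar n$, and let $S$ be the total number of ones. Put $\chi=\exp\{4\pi i(S-n/4)/k\}$. Under i.i.d. Bernoulli$(\theta)$ sampling,
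$$|\mathbb E_\theta\chi|=\{1-4\theta(1-\theta)\sin^2(2\pi/k)\}^{n/2}. \tag{13}$$
In both constructions below, $S/n\to_p1/2$. If i.i.d. mixtures approached $\mathbb Q_n$ along a subsequence, their mixing laws would therefore concentrate at $\theta=1/2$.

*Part 1.* Let $k$ be a large multiple of eight. Give a binary vector with $t$ ones probability proportional to
$$\exp\big(-\big||t-k/2|-b\big|\big)\Big/\binom{k}{\tilde t},$$
where $\tilde t$ is $t$ clipped to $[k/8,7k/8]$. Changing one entry changes this weight by a factor of at most $7e$. The marginal law is Bernoulli$(1/2)$ by symmetry. Assumptions 1 and 2 therefore hold.

Let $S_g$ be the cluster total and $V=|S_g-k/2|$. The ratio $\binom kt/\binom k{\tilde t}$ is at most one, with equality on $[k/8,7k/8]$. Thus $\mathbb E(V-b)^2\le C$ uniformly for $|b-k/4|\le k/16$. By continuity, some $b=k/4+O(1)$ gives $\mathbb EV^2=(k^2+3k)/16$. The pair correlation is then exactly $1/4$, so Assumption 5 holds.

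Modulo $k/2$, we have $S_g-k/4\equiv\pm(V-k/4)$. Consequently,
$$\big|\mathbb E\exp\{4\pi i(S_g-k/4)/k\}\big|\ge1-C/k^2.$$
With $G=Ak^2$ clusters, $|\mathbb E\chi|$ stays bounded away from zero. But (13) tends to zero uniformly near $\theta=1/2$, a contradiction.

*Part 2.* Let $\Pi$ be Bernoulli$(1/4)$ or Bernoulli$(3/4)$ with equal probabilities, and take $G=Ak$. Given the $\Pi_g$, the mean of $S$ lies in $n/4+(k/2)\mathbb Z$, and its variance is $3n/16$. The central limit theorem gives $\mathbb E\chi\to e^{-3\pi^2A/2}$. By (13), mixtures concentrating at $1/2$ have $\limsup|\mathbb E\chi|\le e^{-2\pi^2A}$, which is strictly smaller. ∎

### A.5. Proofs for Corollaries 1–3

By (4), we may assume that the data are i.i.d. from $P_n^*$, given $P_n^*$. The weighted law of large numbers in $C^2(\mathcal N)$, together with (3), gives $\|P_n^*-P\|_*\to_p0$.

Put $b_g=\mu_1(\cdot;\Pi_g)-m\,\mu_0(\cdot;\Pi_g)$. These functions are i.i.d. and centered. Their covariance $\mathbb E[b_g(x)b_g(x')]$ is the continuous version of $f_2(x,x')\sigma(x,x')$. Also,
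$$m_{P_n^*}-m=\frac{\sum_{g>s}w_gb_g}{f_{P_n^*}}. \tag{14}$$

*Corollary 1.* By hypothesis, the conditional law of $r_n(\hat m(x)-m_{P_n^*}(x))$ converges to $\mathcal L$ in probability. This term is therefore asymptotically independent of (14). By (3), $r_n^2\sum_{g>s}w_g^2\to\lambda$, while $r_n\max_gw_g\to0$. The Lindeberg theorem applied to (14) gives the normal component. ∎

*Corollary 2.* The original band covers $m_{P_n^*}$ with asymptotic probability at least $1-\alpha$. Bounds on $\hat c$ transfer in the same way. Symmetrization and Dudley's entropy bound on the ball $\mathcal N$ give
$$\mathbb E\sup_{\mathcal N}\Big|\sum_{g>s}w_gb_g\Big|\le C\Big(\sum_{g>s}w_g^2\,\mathbb E\|b_g\|_{C^1}^2\Big)^{1/2}.$$
By (3) and (14), $\sup_{\mathcal N}|m_{P_n^*}-m|=O_p(\sqrt{\kappa_n/n})$. ∎

*Corollary 3.* It suffices to treat i.i.d. sampling from any deterministic sequence $R_n$ with $\|R_n-P\|_*\to0$. Let $\epsilon_i=Y_i-m_{R_n}(X_i)$ and $\omega_i=\omega(X_i)$. For $\omega_i>0$, write
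$$\hat m_{-i}(X_i,h)-m_{R_n}(X_i)=B_i+(\mathbf W\epsilon)_i,$$
where $B_i$ is the conditional bias and the weight matrix $\mathbf W$ has zero diagonal. Set the other rows of $\mathbf W$ and entries of $B$ to zero.

Taylor expansion, Bernstein's inequality, and a union bound give, uniformly over such $i$ and over $h\in H_n$,
$$B_i=h^2\beta(X_i)+o_p(h^2),\qquad nh^d\sum_j\mathbf W_{ij}^2\sigma_{R_n}^2(X_j)=\frac{\sigma^2(X_i)\int K^2}{f(X_i)}+o_p(1).$$
The same kernel-sum bounds show that the entries of $\mathbf W$ are uniformly $O_p(1/(nh^d))$, and that its row and column sums are uniformly $O_p(1)$. Hence $\|\mathbf W\|_{\mathrm{op}}=O_p(1)$ and $\|\mathbf W\|_F^2=O_p(h^{-d})$.

Now
$$\mathrm{CV}(h)-\frac1n\sum_i\omega_i\epsilon_i^2=\frac1n\sum_i\omega_i\big[\{B_i+(\mathbf W\epsilon)_i\}^2-2\epsilon_i\{B_i+(\mathbf W\epsilon)_i\}\big].$$
Given the regressors, the right side has mean $\mathrm{AIMSE}(h)(1+o_p(1))$, uniformly in $h$. It is a quadratic polynomial in independent centered errors with bounded fourth moments. Its conditional variance is therefore
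$$O_p\big(n^{-2}(|B|^2+\|\mathbf W\|_F^2)\big)=O_p(h_0^4/n),$$
again uniformly. Since $\mathrm{AIMSE}(h)\asymp h_0^4$ and $|H_n|=o(nh_0^4)$, Chebyshev's inequality shows that its ratio to $\mathrm{AIMSE}(h)$ tends to one uniformly on $H_n$. The function $t\mapsto\mathrm{AIMSE}(th_0)/\mathrm{AIMSE}(h_0)$ does not depend on $n$ and has its unique minimum at $t=1$. The result follows. ∎

## Appendix B. Proofs for technical lemmas

### B.1. Proof for Lemma 1

By exchangeability, the covariance operator of a sum over $k\le n_g$ members is $c\Sigma_g+(k-cn_g)I$, where $c=k(k-1)/\{n_g(n_g-1)\}\in[0,1]$. It is at most
$$\Sigma_g+n_gI\le2Mc_g\Lambda.$$
The conditional density of one member given any subset of the others is an average of full conditional densities. By the chain rule, the joint conditional density of $r$ members given any others is at most $M^r$.

For a fixed set $J'$ of size $r$, it follows that
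$$\begin{aligned}\mathbb E\Big\|\sum_{j\notin J'}\psi(Z_{gj},Z_{gJ'})\Big\|^2&\le M^r\int\mathbb E\Big\|\sum_{j\notin J'}\psi(Z_{gj},y)\Big\|^2P^{\otimes r}(dy)\\&\le2M^{r+1}c_g\|\Lambda^{1/2}\psi\|^2.\end{aligned}$$
Summing over $J'$ counts each set of size $r+1$ exactly $r+1$ times. Minkowski's inequality completes the proof. ∎

### B.2. Proof for Lemma 2

For $0\le l\le L$, let $\alpha_l$ be the maximum of $a(\sum_{g\in\mathcal G'}\Xi_g+\Theta_{(L-l)N})$ over subsets $\mathcal G'\subset\mathcal G$ that omit at most $l$ clusters. By (7), every such subset satisfies
$$\Lambda_{\mathcal G'}\ge\Lambda/6-L\bar n^2I\ge\Lambda/9.$$
We will prove that
$$\alpha_l\le3\sqrt M+\alpha_{l+1}/2\qquad(l<L). \tag{15}$$
Since $\alpha_L\le n\le2^L$, this gives $\alpha_0\le7\sqrt M$.

Fix $\mathcal G'$, and put $W=\sum_{g\in\mathcal G'}\Xi_g+\Theta_{(L-l)N}$. For $\|F\|_\infty\le1$, define
$$V=\mathbb EDF(W),\qquad S_g=\sum_jV(Z_{gj}),\qquad v^2=\sum_{g\in\mathcal G'}\mathbb E\|S_g\|^2.$$
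Assumption 3 gives $\|\Lambda^{1/2}V\|\le3\sqrt M\,v$. The $S_g$ are independent and centered, so
$$\sum_{g\in\mathcal G'}\mathbb E\langle F(W+\Theta_1),S_g\rangle\le v. \tag{16}$$

Fix $g\in\mathcal G'$, and let $W_{-g}$ omit cluster $g$. For $0\le r\le n_g+1$, put
$$\psi_r=\mathbb ED^rF(W_{-g}+\Theta_{n_g+1-r}).$$
Separate $N$ of the independent points in $W_{-g}$. By (6), the Hilbert-valued function $\xi\mapsto\mathbb ED^rF(\xi+\Theta_{N+n_g-r})$ has supremum norm at most $\sqrt{r!}\,N^{-r/2}$. What remains of $W_{-g}$ is among the configurations defining $\alpha_{l+1}$. Hence
$$\|\Lambda^{1/2}\psi_{r+1}\|\le\sqrt{r!}\,N^{-r/2}\alpha_{l+1}.$$
Put $\eta=\bar n\sqrt{M/N}\le1/(48M)$. Then
$$\sum_{r=1}^{n_g}\binom{n_g}{r}M^{r/2}\|\Lambda^{1/2}\psi_{r+1}\|\le\alpha_{l+1}\sum_{r\ge1}\eta^r\le2\eta\alpha_{l+1}. \tag{17}$$

Two applications of (5) give
$$\mathbb E[F(W+\Theta_1)\mid\Xi_g]=\psi_0+\sum_j\psi_1(Z_{gj})+\sum_{|J|\ge2}\psi_{|J|}(Z_{gJ}),$$
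$$V=\psi_1+\sum_{r=1}^{n_g}\binom{n_g}{r}\mathbb E\,\psi_{r+1}(\cdot,Z_{g1},\dots,Z_{gr}).$$
The density of $r$ members is at most $M^r$. The second identity and (17) therefore imply $\|\Lambda^{1/2}(V-\psi_1)\|\le2\eta\alpha_{l+1}$.

In the first identity, replace $\psi_1$ by $V$. Apply Lemma 1 to the difference and to each higher-order term, and use (17). We obtain
$$\mathbb E[F(W+\Theta_1)\mid\Xi_g]=\psi_0+S_g+\Delta_g,\qquad(\mathbb E\|\Delta_g\|^2)^{1/2}\le4\eta\alpha_{l+1}(2Mc_g)^{1/2}.$$
Insert this into (16). Cauchy–Schwarz and $\sum_gc_g\le2$ give
$$v^2\le v+8\sqrt M\eta\alpha_{l+1}v.$$
Thus $\|\Lambda^{1/2}V\|\le3\sqrt M+24M\eta\alpha_{l+1}$, which proves (15). ∎

### B.3. Proof for Lemma 3

We have $L_n=(n!)^{-1}\sum_\pi\prod_i\{1+v_{\pi(i)}(z_i)\}$, where $\pi$ runs over permutations. Put
$$H_r=\sum_{i_1,\dots,i_r\text{ distinct}}v_{i_1}\otimes\dots\otimes v_{i_r}.$$
The degree-$r$ Hoeffding component of $L_n$ is $\sum_{|J|=r}H_r(z_J)/(n)_r$, where $(n)_r=n!/(n-r)!$. Its squared norm is $s_{n,r}=\|H_r\|^2/\{r!(n)_r\}$. For $t>0$, replacing $v_i$ by $\sqrt t\,v_i$ and integrating the square gives
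$$\sum_rt^rs_{n,r}=\frac1{n!}\operatorname{Perm}\big(1+t\langle v_i,v_j\rangle\big)_{ij}.$$

We bound this permanent by the argument of Han and Niles-Weed (2024). Fix $t>1$ with $t\|T\|<1$, and let $\lambda_j$ be the eigenvalues of $T_n$. Let $\zeta_0,\zeta_1,\dots$ be independent standard complex Gaussians, and identify $\zeta=(\zeta_j)_{j\ge1}$ with a vector in the eigenbasis of $T_n$. Wick's formula, the arithmetic–geometric mean inequality, and $\sum_iv_i=0$ show that, for large $n$, the permanent equals
$$\mathbb E\prod_i\big|\zeta_0+\sqrt t\langle v_i,\zeta\rangle\big|^2\le\mathbb E\Big(|\zeta_0|^2+t\sum_j\lambda_j|\zeta_j|^2\Big)^n\le n!\prod_j(1-t\lambda_j)^{-1}.$$
The last step uses the multinomial theorem and $\mathbb E|\zeta_j|^{2r}=r!$. The product is bounded in $n$, so $s_{n,r}\le Ct^{-r}$. It therefore suffices to find the limit for each fixed $r$.

Let $A_b=\sum_iv_i^{\otimes b}$. Inclusion–exclusion expresses $H_r$ as a sum over partitions of $\{1,\dots,r\}$. A block of size $b$ contributes the tensor factor $(-1)^{b-1}(b-1)!A_b$. We have $A_1=0$ and $A_2=nT_n$. For $b\ge3$,
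$$\|A_b\|\le n\operatorname{tr}(T_n)\max_i\|v_i\|^{b-2}=o(n^{b/2}).$$
Only pairings therefore contribute to the limit of $s_{n,r}$, and they all have the same sign.

The inner product of two pairings is a product over their alternating cycles. After normalization, a cycle on $2j$ points contributes $\operatorname{tr}T_n^{2j}$. There are $(2j-1)!$ ordered pairs of pairings that form one cycle on $2j$ labeled points. The exponential formula gives
$$\sum_r\lim_ns_{n,r}=\exp\Big(\sum_{j\ge1}\frac{\operatorname{tr}T^{2j}}{2j}\Big)=\det(I-T^2)^{-1/2}.\qquad∎$$

### B.4. Proof for Lemma 4

Use the notation of Section A.2. Multiplication by $\sqrt{\bar p}$ embeds $L^2(\bar P)$ in $L^2(P)$. It sends $p_g/\bar p-1$ to $\tilde v_g=p_g/\sqrt{\bar p}-\sqrt{\bar p}$, with $0/0=0$.

Fix $z$ with $\mathbb Ep_g(z)=1$ and $\nu(z)<\infty$, and suppress this argument. Given the other densities, $1/\bar p$ decreases in $p_g$. Chebyshev's association inequality, applied under the law size-biased by $p_g$, gives
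$$\mathbb E[p_g^2/\bar p]\le\nu\,\mathbb E[p_g/\bar p].$$
Summing with weights $w_g$ yields $\mathbb E\sum_gw_gp_g^2/\bar p\le\nu$. Hence
$$\mathbb E\sum_gw_g\Big(\frac{p_g}{\sqrt{\bar p}}-p_g\Big)^2\le2\nu-2\,\mathbb E\frac{\sum_gw_gp_g^2}{\sqrt{\bar p}}.$$
The right side tends to zero by the weighted law of large numbers and Fatou's lemma. It is dominated by the integrable function $2\nu$. Since $\|\sqrt{\bar p}-1\|\le\|\bar p-1\|\to_p0$, integration over $z$ gives
$$\sum_gw_g\|\tilde v_g-u_g\|^2\to_p0. \tag{18}$$

The weighted law of large numbers for trace-class operators gives $\sum_gw_gu_g\otimes u_g\to_pT$. By (18) and Cauchy–Schwarz, the same holds with $\tilde v_g$ in place of $u_g$. Finally,
$$\frac1n\max_g\|\tilde v_g\|^2\le2\sum_gw_g\|\tilde v_g-u_g\|^2+\frac2n\max_{g\le n}\|u_g\|^2\to_p0,$$
because $\mathbb E\|u\|^2<\infty$. ∎

### B.5. Proof for Lemma 5

Choose a sequence of clusters whose sizes diverge. The density of the first $r$ members is at most $M^r$. Along a diagonal subsequence, these densities converge weakly in $L^2(P^{\otimes r})$ for every $r$. The limits $q_r$ are symmetric and consistent. They define an infinite exchangeable sequence $Z_1,Z_2,\dots$ with the given pair law. Let $\Pi$ be its de Finetti directing measure.

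For bounded $\varphi$, put $c(\varphi)=\sup_{p\in\mathcal C}\langle p,\varphi\rangle$. Assumption 2 gives the inequality
$$\int\varphi(z)q_{r+1}(y,z)\,P(dz)\le c(\varphi)q_r(y)\quad\text{for almost every }y$$
for the densities of each sufficiently large cluster. It passes to the weak limits, so $\mathbb E[\Pi\varphi\mid Z_1,\dots,Z_r]\le c(\varphi)$. Martingale convergence then gives $\Pi\varphi\le c(\varphi)$ almost surely.

This holds simultaneously on the rational span of the indicators of a countable generating algebra. Taking indicators shows that $\Pi\le MP$, so $\Pi$ has a bounded density $p$. The span is dense in $L^2(P)$ and $c$ is continuous. Hence $\langle p,\varphi\rangle\le c(\varphi)$ for all $\varphi\in L^2(P)$, and the separation theorem gives $p\in\mathcal C$. ∎
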